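\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\title{Support vector machines and Sylvester's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A hard-margin support vector machine (SVM) separates two classes of points in $\R^n$ by a slab of greatest width. When the slab rests on $n+1$ support vectors, they are split between the classes as in Radon's theorem. We fix the points, let the labels vary, and ask what fraction of the linearly separable labelings produces each split. For a growing sample from any density, these fractions converge almost surely to the answer to a volume-weighted form of Sylvester's four point problem. We show that
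(a) the possible limits are exactly the positive probability vectors that are symmetric in the two classes, so that any one type of Radon configuration can account for nearly all labelings,
(b) among convex bodies, ellipsoids alone minimize the chance that a class has a single support vector, and
(c) for Gaussian data the limit is given by an explicit formula.
Part (b) rests on a sharp inequality between the first two moments of the volume of a random simplex. In $\R^3$, the limiting fraction of 2--2 splits is $2/3$ for a Gaussian, is $26/35$ for a ball, and can be any number in $(0,1)$ for a smooth density.
\end{abstract}

\maketitle

\section{Introduction}

Given two linearly separable classes of points in $\R^n$, a hard-margin support vector machine (SVM) returns the widest slab that fits between them. The points touching the slab are its \emph{support vectors}. Adams, Farnell, and Story~\cite{AFS} showed that the support vectors project to a Radon configuration in the separating hyperplane, meaning that the projected convex hulls of the two classes meet. For generic data there are at most $n+1$ support vectors, and every division of them into two non-empty classes occurs in some example~\cite[Theorems~5.7 and~5.8]{AFS}. Four support vectors in $\R^3$, for instance, form either a triangle facing a point (a 3--1 split) or two crossing segments (a 2--2 split).

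Sylvester's four point problem concerns the frequency of these same two pictures. It asks for the probability that four random points in the plane are in convex position, or equivalently, that their Radon partition is a 2--2 split. Two classical facts frame the answer. Among convex regions, ellipses make the 2--2 split most likely. And no distribution can make it rare, because every five points in general position contain a convex quadrilateral.

In this paper, we ask Sylvester's question for support vectors. \emph{Among all linearly separable labelings of one large point set, how often does each split occur, and which frequencies are possible?} We first show that for a sample from an arbitrary density the frequencies have an almost sure limit (Theorem~\ref{thm:limit}). To find it, draw $n$ points, draw one more from the hyperplane they span, and take the Radon partition. We then determine all possible limits (Theorem~\ref{thm:any}). Apart from positivity and the symmetry between the classes, there is no restriction. In particular, there are arbitrarily large sets in $\R^3$ for which $99\%$ of the separable labelings have a 3--1 split, so the second classical fact has no analogue for SVMs. The first one does: ellipsoids are extremal among convex bodies in every dimension (Theorem~\ref{thm:convex}). This requires an inequality for random simplices (Theorem~\ref{thm:ratio}) that, to our knowledge, is also new. Finally, we evaluate the limit for Gaussian data (Theorem~\ref{thm:gauss}).

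\section{Background on support vector machines}

\subsection{Preliminaries}

Throughout, $n\ge3$ is fixed. A finite set $X\subset\R^n$ is in \emph{general position} if each subset of at most $n+1$ points is affinely independent. A \emph{separable labeling} of $X$ is an ordered partition $(X_+,X_-)$ into non-empty sets with disjoint convex hulls. A \emph{separating slab} is the closed region between two distinct parallel hyperplanes $H_+$ and $H_-$, where $X_+$ lies on or beyond $H_+$ and $X_-$ lies on or beyond $H_-$. There is a unique widest separating slab, which we call \emph{optimal}. For this slab, $C_\pm=X\cap H_\pm$ are the sets of positive and negative support vectors, and $(|C_+|,|C_-|)$ is the \emph{split} of the labeling.

\begin{theorem}[{\cite[Theorem~4.2]{AFS}}]\label{thm:AFS}
A separating slab is optimal if and only if the orthogonal projections of $\conv(X\cap H_+)$ and $\conv(X\cap H_-)$ onto $H_-$ intersect.
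\end{theorem}

\subsection{Counting labelings}

The number of separable labelings does not depend on where the points are.

\begin{theorem}[\cite{Cover}]\label{thm:cover}
A set of $m$ points in general position in $\R^n$ has exactly
\[
L(m)=2\sum_{k=1}^{n}\binom{m-1}{k}\sim\frac{2m^n}{n!}
\]
separable labelings.
\end{theorem}

\begin{definition}
For such a set $X$ and for $1\le i\le n$, let $N_i(X)$ be the number of separable labelings with split $(i,n+1-i)$, and let $P_i(X)=N_i(X)/L(m)$.
\end{definition}

Clearly $P_i=P_{n+1-i}$ and $\sum_iP_i\le1$. By Theorem~\ref{thm:cover}, choosing a uniformly random separable labeling of a random sample is the same as labeling the sample by fair coins and conditioning on separability. Our results therefore also bear on \cite[Question~7.5]{AFS}, which asks for random models of separable data and for their most likely Radon configurations. The simulations in~\cite{AFS} use a different model, with two small Gaussian clouds. Other work on random data, such as~\cite{HMX}, studies the total number of support vectors in high dimensions rather than its division between the classes.

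\section{Background on Sylvester's problem}

Let $z=(z_0,\dots,z_n)$ be points in a hyperplane of $\R^n$, with orthonormal coordinates $\zeta_k\in\R^{n-1}$. Let $\lambda_0,\dots,\lambda_n$ be the signed maximal minors of the matrix with rows $(1,\zeta_k)$. Then $\sum_k\lambda_k=0$ and $\sum_k\lambda_kz_k=0$, and $D_k:=|\lambda_k|$ is $(n-1)!$ times the volume of the simplex that omits $z_k$. When no $\lambda_k$ vanishes, their signs give the unique \emph{Radon partition} of $z$ into two parts with intersecting convex hulls. Its \emph{type} is the size of the smaller part. We write
\[
R_i(z)=\tfrac12\,\#\{\text{parts of size }i\}
\qquad\text{and}\qquad
J(z)=\tfrac12\sum_{k=0}^nD_k .
\]
Both are symmetric functions of the points, and $\sum_{i=1}^nR_i=1$. Also, $J$ is the sum of the $D_k$ over either part.

For four independent points from a planar density, type $2$ has probability at least $1/5$. The best lower bound is the rectilinear crossing constant, as Scheinerman and Wilf showed~\cite{SW}. In higher dimensions, Frick, Newman, and Pegden~\cite{FNP} proved that finding the distribution of the type for Gaussian points is equivalent to \emph{Youden's demon problem}, which asks how many members of a normal sample exceed the sample mean. Kuchelmeister~\cite{Kuch} solved that problem in closed form. Kabluchko and Panzo~\cite{KP} computed the distribution of the type for several further models.

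For a convex body $Q\subset\R^d$ of volume $|Q|$, let $V_Q$ be the volume of the simplex spanned by $d+1$ independent uniform points of $Q$. Expanding the square of a determinant gives the classical identity
\begin{equation}\label{eq:second}
\E V_Q^2=\frac{d+1}{d!}\det\operatorname{Cov}(Q).
\end{equation}

\begin{theorem}[\cite{Blaschke,Groemer,CCG}]\label{thm:classical}
Among convex bodies of a given volume, ellipsoids minimize both $\E V_Q$ and $\E V_Q^2$. In the plane, with $|Q|=1$, the two minima are $35/(48\pi^2)$ and $3/(32\pi^2)$, and the maximum of $\E V_Q^2$ is $1/72$, attained by triangles.
\end{theorem}

We also use the Blaschke--Petkantschin formula~\cite[Section~7.2]{SchW}. Write $H=H_{u,p}=\{x:\langle u,x\rangle=p\}$, and let $du$ be surface measure on $S^{n-1}$. For measurable $F\ge0$,
\begin{equation}\label{eq:BP}
\int_{(\R^n)^n}F=\frac12\int_{S^{n-1}}\int_\R\int_{H^n}F(z_1,\dots,z_n)\,D_0\;dz_1\cdots dz_n\,dp\,du .
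\end{equation}

\section{Sylvester's problem and SVMs}\label{sec:limit}

Let $\mu$ be a probability measure on $\R^n$ with a Borel density $\rho$. For a hyperplane $H$, put $g(H)=\int_H\rho$. If $0<g(H)<\infty$, the \emph{section} $\mu_H$ is the probability measure on $H$ with density $\rho/g(H)$.

\begin{definition}\label{def:sigma}
Draw $z_1,\dots,z_n$ independently from $\mu$, let $H$ be their affine span, and then draw $z_0$ from $\mu_H$. The \emph{split distribution} of $\mu$ is the probability vector $\sigma(\mu)$ with entries $\sigma_i(\mu)=\E R_i(z_0,\dots,z_n)$, for $1\le i\le n$.
\end{definition}

Since $\int g(H_{u,p})\,dp=1$ for each $u$, formula~\eqref{eq:BP} shows that $0<g(H)<\infty$ almost surely, so the definition makes sense. It also shows that, given $H$, the law of $z$ is $\mu_H^{n+1}$ weighted by $D_0$. Because $R_i$ is symmetric, we may replace $D_0$ by the average of the $D_k$, which is $2J/(n+1)$. Thus
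\begin{equation}\label{eq:sigma}
\sigma_i(\mu)=\frac1{n+1}\iint_{g(H)>0}\frac1{g(H)}\int_{H^{n+1}}R_i\,J\prod_{k=0}^n\rho(z_k)\;dz\,dp\,du
\end{equation}
and
\begin{equation}\label{eq:weighted}
\E[R_i\mid H]=\frac{\int R_i\,J\,d\mu_H^{n+1}}{\int J\,d\mu_H^{n+1}} .
\end{equation}
The right side of~\eqref{eq:weighted} is Sylvester's problem for $\mu_H$ with the weight $J$.

Before connecting $\sigma$ to SVMs, we check that a single data point has little influence on the fractions $P_i$.

\begin{lemma}\label{lem:lipschitz}
There is a constant $C_n$ with the following property. If $X$ and $\widetilde X$ are sets of $m\ge n+2$ points in general position that differ in one point, then $|P_i(X)-P_i(\widetilde X)|\le C_n/m$.
\end{lemma}

\begin{proof}
Let $X'=X\cap\widetilde X$ and $X=X'\cup\{x\}$, and put $\delta=L(m)-L(m-1)=O(m^{n-1})$. Every separable labeling of $X'$ has at least one separable extension to $X$. Hence at most $\delta$ of them have two.

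Suppose $x$ lies in the optimal slab of a labeling of $X'$. We claim that both extensions are separable. This is clear if $x$ is interior to the slab. If $x\in H_+$, say, then $x$ can be labeled positive. Moreover, $X\cap H_+$ is affinely independent, so a slight perturbation of $H_+$ has $x$ on its negative side and the rest of $X\cap H_+$ on its positive side. Thus $x$ can also be labeled negative.

It follows that at least $L(m-1)-\delta$ labelings of $X'$ have an optimal slab that misses $x$. Each of them extends to a labeling of $X$ with the same support vectors. This leaves at most $\delta$ labelings of $X'$ and at most $2\delta$ labelings of $X$ unmatched, so $|N_i(X)-N_i(X')|\le2\delta$. The same holds for $\widetilde X$, and we divide by $L(m)$.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $\mu$ be a probability measure on $\R^n$ with a density, and let $X_m$ consist of the first $m$ terms of a sequence of independent points with law $\mu$. Then almost surely
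\[
\lim_{m\to\infty}P_i(X_m)=\sigma_i(\mu)\qquad\text{for }1\le i\le n .
\]
Moreover, $|\sigma_i(\mu)-\sigma_i(\widetilde\mu)|\le C_n\,d_{\mathrm{TV}}(\mu,\widetilde\mu)$ for any two such measures.
\end{theorem}

\begin{proof}
We begin with a change of variables, similar to the one used for inballs in hyperplane tessellations~\cite[Section~7.3]{SchW}. Fix $A\subset\{0,\dots,n\}$ with $|A|=i$, and let $\chi_k$ be $1$ for $k\in A$ and $0$ otherwise. For affinely independent $x_0,\dots,x_n$, exactly one affine function takes the value $\chi_k$ at each $x_k$. So there is a unique representation
\[
x_k=z_k+t\chi_ku,\qquad u\in S^{n-1},\quad p\in\R,\quad t>0,\quad z_k\in H_{u,p}.
\]
Choose a local orthonormal frame $e_1(u),\dots,e_{n-1}(u)$ of $u^\perp$, and write $z_k=pu+\sum_\ell\zeta_{k\ell}e_\ell$. Then $\langle dx_k,e_\ell\rangle$ equals $d\zeta_{k\ell}$ plus terms in $du$, while
\[
\langle dx_k,u\rangle=dp+\chi_k\,dt-\sum_\ell\zeta_{k\ell}\langle du,e_\ell\rangle .
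\]
The Jacobian with respect to $dz\,dt\,dp\,du$ is therefore the absolute determinant of the matrix with rows $(1,\zeta_k,\chi_k)$, namely $|\sum_{k\in A}\lambda_k|$. It is non-zero exactly when the $x_k$ are affinely independent, and it equals $J(z)$ when $A$ is a part of the Radon partition of $z$.

By Theorem~\ref{thm:AFS}, a labeling counted by $N_i$ is the same thing as a choice of $n+1$ sample points, and of a set $A$ of $i$ of them, subject to two conditions. The set $A$ must be a part of the Radon partition of $z$, and the slab $S_t=\{x:p\le\langle u,x\rangle\le p+t\}$ must contain no other sample point. Let $I_A(z)$ be the indicator of the first condition. After substituting $t=\tau/m$, we obtain
\begin{multline*}
\E N_i(X_m)=\frac1m\binom m{n+1}\sum_{|A|=i}\int_{S^{n-1}}\int_\R\int_{H^{n+1}}I_A\,J\\
\times\int_0^\infty\prod_{k=0}^n\rho\Big(z_k+\frac{\tau\chi_k}mu\Big)\,\big(1-\mu(S_{\tau/m})\big)^{m-n-1}\,d\tau\,dz\,dp\,du .
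\end{multline*}

Take a subsequence along which $m^{-n}\E N_i(X_m)$ tends to its lower limit. By the Lebesgue differentiation theorem, the last factor tends to $e^{-\tau g(H)}$ for almost every $(u,p)$. By the continuity of translation in $L^1$, the functions $\rho(x+\tau u/m)$ converge to $\rho(x)$ locally in $L^1$ in the variables $(x,u,\tau)$. So they converge almost everywhere along a further subsequence. Now apply Fatou's lemma, using $\sum_{|A|=i}I_A=2R_i$ and $\int_0^\infty e^{-\tau g}\,d\tau=1/g$. Comparing with~\eqref{eq:sigma} gives
\[
\liminf_{m\to\infty}\,m^{-n}\,\E N_i(X_m)\ge\frac{2(n+1)}{(n+1)!}\,\sigma_i(\mu)=\frac2{n!}\,\sigma_i(\mu).
\]
By Theorem~\ref{thm:cover}, this says $\liminf\E P_i(X_m)\ge\sigma_i(\mu)$. Since $\sum_iP_i\le1=\sum_i\sigma_i$, we conclude that $\E P_i(X_m)\to\sigma_i(\mu)$ for every $i$.

Next, reveal the sample points one at a time. By Lemma~\ref{lem:lipschitz}, the resulting martingale for $P_i(X_m)$ has increments at most $C_n/m$ almost surely. The Azuma--Hoeffding inequality bounds the probability of a deviation $\eps$ from the mean by $2\exp(-\eps^2m/2C_n^2)$, and the Borel--Cantelli lemma gives almost sure convergence.

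Finally, couple samples from $\mu$ and $\widetilde\mu$, independently for each index, so that corresponding points differ with probability $d_{\mathrm{TV}}(\mu,\widetilde\mu)$. Exchange the points one at a time, apply Lemma~\ref{lem:lipschitz}, take expectations, and let $m\to\infty$. This proves the last assertion.
\end{proof}

An affine bijection carries sections to sections and preserves Radon partitions. Hence $\sigma(\mu)$ is an affine invariant, even though rescaling a coordinate can change the support vectors of an individual labeling.

\section{SVMs for points in clusters}\label{sec:clusters}

We now determine which split distributions occur. The idea is easiest to see in $\R^3$. Suppose $\mu$ consists of many tiny clusters. Then $z_1,z_2,z_3$ usually come from three different clusters, and $z_0$ is a small displacement of one of them. If the displacement or its negative points into the triangle $z_1z_2z_3$, the split is 3--1, and otherwise it is 2--2. The difficulty is that each cluster belongs to many triangles, and each triangle calls for a different direction. In Section~\ref{ssec:cluster} we build a cluster that meets all of these demands at once, and in Section~\ref{ssec:any} we assemble the clusters.

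\subsection{The construction of one cluster}\label{ssec:cluster}

The cluster is a thickened generalized arithmetic progression, with one generator for each hyperplane direction.

\begin{lemma}\label{lem:cluster}
Let $W_1,\dots,W_r$ be distinct $(n-1)$-dimensional linear subspaces of $\R^n$. Let $U_j\subseteq W_j$ be non-empty, open in $W_j$, and closed under multiplication by non-zero scalars. For every integer $K\ge1$ there is a probability measure $\nu$, with a smooth compactly supported density, such that the following holds for every $j$. If $\xi$ is drawn from $\nu$, and then $\xi'$ is drawn from the section $\nu_{\xi+W_j}$, then
\[
\Pr(\xi'-\xi\in U_j)\ge1-1/K .
\]
\end{lemma}

\begin{proof}
Let $u_j$ be a unit normal to $W_j$. For $\ell\ne j$, the functional $\langle u_j,\cdot\rangle$ is non-zero on $W_\ell$. So each non-trivial integer relation $\sum_{\ell\ne j}k_\ell\langle u_j,d_\ell\rangle=0$ confines $(d_1,\dots,d_r)$ to a proper subspace of $W_1\times\dots\times W_r$. Countably many proper subspaces cannot cover a non-empty open set, so we may choose $d_\ell\in U_\ell$ satisfying no such relation for any $j$. Let $\nu$ be the law of
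\[
\xi=k_1d_1+\dots+k_rd_r+\delta\omega,
\]
where the $k_\ell$ are uniform on $\{1,\dots,K\}$, the vector $\omega$ has a smooth density supported in the unit ball, and all of these are independent.

For each $j$, consider the height
\[
\langle u_j,\xi\rangle=\sum_{\ell\ne j}k_\ell\langle u_j,d_\ell\rangle+\delta\langle u_j,\omega\rangle .
\]
The sum on the right takes $K^{r-1}$ distinct values. Choose $\delta>0$ so small that, for every $j$, the height determines all $k_\ell$ with $\ell\ne j$, and every point of $W_j$ within $2\delta$ of $d_j$ lies in $U_j$.

The sections of $\nu$ parallel to $W_j$ are the conditional laws of $\xi$ given its height. We may therefore generate $\xi$ and $\xi'$ from two copies $(k,\omega)$ and $(k',\omega')$ that are conditionally independent given their common height. Then $k'_\ell=k_\ell$ for $\ell\ne j$, and so
\[
\xi'-\xi=(k'_j-k_j)d_j+\delta(\omega'-\omega)\in W_j .
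\]
The height is independent of $k_j$, so $k'_j\ne k_j$ with probability $1-1/K$. In that case $(\xi'-\xi)/(k'_j-k_j)$ is within $2\delta$ of $d_j$, and hence $\xi'-\xi\in U_j$.
\end{proof}

\subsection{Every Radon configuration can be typical}\label{ssec:any}

\begin{theorem}\label{thm:any}
A vector $q=(q_1,\dots,q_n)$ is the split distribution of a measure with a density if and only if
\[
q_i>0,\qquad q_i=q_{n+1-i},\qquad q_1+\dots+q_n=1 .
\]
For each such $q$, the measures $\mu$ that have a smooth compactly supported density and satisfy $\sigma(\mu)=q$ are weakly dense among all probability measures on $\R^n$.
\end{theorem}

\begin{proof}
For necessity, only positivity needs an argument. Given $H$, the tuple $z$ has positive density almost everywhere on $E^{n+1}$, where $E=H\cap\{\rho>0\}$ has positive measure in $H$. There are balls $B_0,\dots,B_n$ in $H$ with $R_i>0$ on $B_0\times\dots\times B_n$, and homotheties preserve this property. After shrinking the balls far enough toward a density point of $E$, each of them meets $E$ in positive measure. Hence $\sigma_i(\mu)>0$.

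Conversely, let $q$ be as stated, and put $h=\lfloor(n+1)/2\rfloor$. For $1\le c\le h$ let $\bar q_c=2q_c$, except that $\bar q_c=q_c$ if $2c=n+1$. Then $\sigma(\mu)=q$ exactly when the type of the Radon partition in Definition~\ref{def:sigma} has distribution $\bar q$. Put $\eta=\min_c\bar q_c$. Fix a non-empty, convex, weakly open set $\mathcal U$ of probability measures. Such sets form a base for the weak topology, so it suffices to find $\mu$ in $\mathcal U$.

\emph{Step 1: the clusters.}
Choose an integer $K>2n/\eta$ and a large integer $M>n^2/\eta$. Choose $hM$ points $v_a$ in general position, with colors $c(a)\in\{1,\dots,h\}$, so that each color class has $M$ points and its uniform measure lies in $\mathcal U$. This can be done by perturbing $h$ copies of an empirical measure in $\mathcal U$.

For a set $I$ of $n$ indices and for $a\in I$, the vectors $v_b-v_a$ with $b\in I\setminus\{a\}$ are a basis of a subspace $W_I$. Call a coefficient vector $\beta=(\beta_b)_{b\in I\setminus\{a\}}$ \emph{good} if $c(a)-1$ of its entries have one strict sign and the other $n-c(a)$ have the opposite sign. Let
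\[
U_{I,a}=\Big\{\sum_b\beta_b(v_b-v_a):\beta\text{ is good}\Big\}\subseteq W_I .
\]
For fixed $a$, the subspaces $W_I$ with $a\in I$ are distinct, by general position. Apply Lemma~\ref{lem:cluster} to them and to the sets $U_{I,a}$. We obtain a measure $\nu_a$, with density $\kappa_a$. For $\eps>0$, the \emph{cluster} $\mu_a$ is the law of $v_a+\eps\xi_a$, where $\xi_a$ has law $\nu_a$.

\emph{Step 2: a cluster produces its own color.}
Fix $I$ and $a\in I$. Draw $x_b=v_b+\eps\xi_b$ from $\mu_b$, independently for $b\in I$. Let $H$ be their affine span, and draw $x'$ from $(\mu_a)_H$. Define $\beta$ by
\[
x'-x_a=\eps\sum_{b\in I\setminus\{a\}}\beta_b(x_b-x_a).
\]
Given the $\xi_b$, the density of $\beta$ is proportional to $\kappa_a\big(\xi_a+\sum_b\beta_b(x_b-x_a)\big)$. For small $\eps$, these functions of $\beta$ are supported in one fixed bounded set. As $\eps\to0$ they converge uniformly to $\kappa_a\big(\xi_a+\sum_b\beta_b(v_b-v_a)\big)$, which is almost surely positive at $\beta=0$. The limit describes the experiment in Lemma~\ref{lem:cluster}. By dominated convergence, the probability that $\beta$ is good tends to a limit that is at least $1-1/K$.

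The affine dependence among our $n+1$ points is
\[
x'-\Big(1-\eps\sum_b\beta_b\Big)x_a-\sum_b\eps\beta_bx_b=0 .
\]
Since $\beta$ is bounded, for small $\eps$ the parts of the Radon partition are $\{x'\}\cup\{x_b:\beta_b<0\}$ and $\{x_a\}\cup\{x_b:\beta_b>0\}$. When $\beta$ is good, the type is therefore $c(a)$.

Now fix $\eps$ so small that three conditions hold:
\begin{itemize}
\item for every $I$ and $a\in I$, the type in this experiment differs from $c(a)$ with probability less than $\eta/(2n)$;
\item no hyperplane meets the supports of $n+1$ clusters;
\item for each color, the average of the clusters of that color lies in $\mathcal U$.
\end{itemize}

\emph{Step 3: mixing the colors.}
For $\theta$ in the simplex $\Delta$ of probability vectors of length $h$, let
\[
\mu^\theta=\frac1M\sum_a\theta_{c(a)}\,\mu_a\in\mathcal U .
\]
Let $G(\theta)\in\Delta$ be the distribution of the type when Definition~\ref{def:sigma} is applied to $\mu^\theta$. The map $G$ is continuous, by the last assertion of Theorem~\ref{thm:limit}.

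The probability that two of $z_1,\dots,z_n$ come from the same cluster is at most $\binom n2/M<\eta/2$. Otherwise, condition on the set $I$ of clusters from which they come. Then $H$ meets no other cluster. So $(\mu^\theta)_H$ is a convex combination of the sections $(\mu_a)_H$ with $a\in I$, and in particular is bounded above by their sum. By Step 2, the conditional probability that the type is not one of the colors $c(a)$, $a\in I$, is less than $\eta/2$. A color of weight zero never appears in $I$. Consequently,
\begin{equation}\label{eq:face}
\theta_c=0\quad\Longrightarrow\quad G_c(\theta)<\eta\le\bar q_c .
\end{equation}

We finish with a standard fixed point argument. Put $f_c(\theta)=\max(\bar q_c-G_c(\theta),0)$ and $f=\sum_cf_c$. By Brouwer's theorem, the map from $\Delta$ to itself with coordinates $(\theta_c+f_c(\theta))/(1+f(\theta))$ has a fixed point $\theta$. There $f_c=\theta_cf$ for all $c$. Suppose $f>0$. Then $G_c<\bar q_c$ whenever $\theta_c>0$, and also whenever $\theta_c=0$, by~\eqref{eq:face}. This is impossible for two probability vectors. Hence $f=0$, which forces $G(\theta)=\bar q$ and $\sigma(\mu^\theta)=q$.
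\end{proof}

Sampling from these measures gives a statement about finite point sets.

\begin{corollary}\label{cor:typical}
Let $i,j\ge1$ with $i+j=n+1$, and let $\eta>0$. For every sufficiently large $m$, there is a set of $m$ points in general position in $\R^n$ for which a fraction at least $1-\eta$ of the separable labelings have split $(i,j)$ or $(j,i)$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:any}, choose $q$ with mass greater than $1-\eta$ on $\{i,j\}$. Then apply Theorem~\ref{thm:limit}.
\end{proof}

\section{SVMs for uniform and Gaussian points}\label{sec:regular}

Convexity rules out the fine structure used in Section~\ref{sec:clusters}. In Section~\ref{ssec:ratio} we prove an inequality for random simplices, and in Section~\ref{ssec:convex} we apply it to uniform samples from convex bodies. Section~\ref{ssec:gauss} treats Gaussian samples.

\subsection{An inequality for random simplices}\label{ssec:ratio}

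For a convex body $Q\subset\R^d$, consider the affine invariant
\[
\Lambda(Q)=\frac{\E V_Q^2}{|Q|\;\E V_Q}.
\]
At fixed volume, Theorem~\ref{thm:classical} says that ellipsoids minimize both the numerator and the denominator, which does not decide the quotient. We need an \emph{upper} bound on $\E V_Q$ that is sharp for the ball. We obtain it from the known representation of expected determinants as volumes of zonoids~\cite{Vitale,KM}.

\begin{theorem}\label{thm:ratio}
Let $Q\subset\R^d$ be a convex body, and let $B^d$ be the unit ball. Then $\Lambda(Q)\ge\Lambda(B^d)$, with equality if and only if $Q$ is an ellipsoid.
\end{theorem}

\begin{proof}
Write $B=B^d$, and write $\E_A$ for the average over a set $A$. After an affine map, we may assume that $|Q|=|B|$, that the centroid of $Q$ is the origin, and that $\operatorname{Cov}(Q)$ is a multiple of the identity. Put
\[
s=\frac{\E_Q\|x\|}{\E_B\|x\|},\qquad t=\frac{\E_Q\|x\|^2}{\E_B\|x\|^2}.
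\]
By~\eqref{eq:second}, $\E V_Q^2=t^d\,\E V_B^2$. So we assume $Q\ne B$, and we must show that $\E V_Q<t^d\,\E V_B$. We repeatedly use the following elementary comparison:
\begin{equation}\label{eq:bathtub}
\text{if $|A|=|Q|$, $\psi\ge0$ on $A$, and $\psi\le0$ off $A$, then $\E_Q\psi\le\E_A\psi$.}
\end{equation}
For $A=B$ and $\psi=1-\|x\|$ the comparison is strict, so $s>1$.

\emph{Step 1: reduction to one random point.}
For a convex body $A\subset\R^d$, let $Z_A\subset\R^{d+1}$ be the zonoid with support function $w\mapsto\E_A|\langle w,(1,x)\rangle|$. By~\cite[Theorem~5.3.2]{Schneider}, mixed volumes of these bodies are given by
\[
\mathcal V(Z_{A_0},\dots,Z_{A_d})=\frac{2^{d+1}}{(d+1)!}\;\E\big|\det\big((1,x_0),\dots,(1,x_d)\big)\big|,
\]
where the $x_k$ are independent and uniform in $A_k$. With $y_1,\dots,y_d$ independent and uniform in $B$, define
\[
\varphi(x)=\frac{\E\,|\conv(x,y_1,\dots,y_d)|}{\E V_B}.
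\]
Minkowski's inequality $\mathcal V(Z_Q,Z_B,\dots,Z_B)^{d+1}\ge|Z_Q|\,|Z_B|^d$ then reads
\begin{equation}\label{eq:mink}
\E V_Q\le(\E_Q\varphi)^{d+1}\,\E V_B .
\end{equation}

\emph{Step 2: a bound in terms of $s$.}
The function $\varphi$ depends only on $r=\|x\|$, and $\E_B\varphi=1$. For a unit vector $e$, the determinant with rows $(1,re),(1,y_1),\dots,(1,y_d)$ has the form $\alpha+r\gamma$. Here $\alpha$ and $\gamma$ are homogeneous in the $y_k$, of total degrees $d$ and $d-1$. Negating all of the $y_k$ shows that
\[
\E|\alpha+r\gamma|=\tfrac12\,\E\big(|\alpha+r\gamma|+|\alpha-r\gamma|\big)=\E\max(|\alpha|,r|\gamma|).
\]
Hence $\varphi(r)/r$ is non-increasing.

We find $\varphi(1)$ by Crofton's method. The integral of the simplex volume over $(rB)^{d+1}$ equals $r^{d(d+2)}|B|^{d+1}\E V_B$. Differentiate at $r=1$. Each of the $d+1$ points contributes an integral over the unit sphere, whose area is $d|B|$. Thus $(d+1)\,d\,\varphi(1)=d(d+2)$, and $\varphi(1)=\frac{d+2}{d+1}$.

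We may now apply~\eqref{eq:bathtub} with $A=B$ and $\psi=\varphi-\frac{d+2}{d+1}\|x\|$. Since $\E_B\|x\|=\frac d{d+1}$, we get
\begin{equation}\label{eq:s}
\E_Q\varphi\le1+\frac{d(d+2)}{(d+1)^2}\,(s-1).
\end{equation}

\emph{Step 3: comparison of $s$ and $t$.}
For $v\ge0$, put $a=v^{1/d}$ and $b=(1+v)^{1/d}$. The shell $A_v=\{a\le\|x\|\le b\}$ has volume $|B|$, and the analogues of $s$ and $t$ for this shell are
\[
s(v)=b^{d+1}-a^{d+1},\qquad t(v)=b^{d+2}-a^{d+2}.
\]
Since $s(0)=1$ and $s(v)\ge b\to\infty$, there is $v_0>0$ with $s(v_0)=s$. Applying~\eqref{eq:bathtub} to $A_{v_0}$ and $\psi=(\|x\|-a)(b-\|x\|)$ gives $t\ge t(v_0)$.

Consider
\[
F(v)=t(v)^{d/(d+1)}-1-\frac{d(d+2)}{(d+1)^2}\,(s(v)-1).
\]
We have $F(0)=0$. From $s'(v)=\frac{d+1}d(b-a)$ and $t'(v)=\frac{d+2}d(b^2-a^2)$, we compute
\[
F'(v)=\frac{d+2}{d+1}\,(b-a)\left(\frac{a+b}{t(v)^{1/(d+1)}}-1\right).
\]
Now $b-a\le1$, because $(a+1)^d\ge a^d+1$. So for $v>0$,
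\[
t(v)=(b-a)\sum_{k=0}^{d+1}a^kb^{d+1-k}<(a+b)^{d+1},
\]
and $F'(v)>0$. Thus $F(v_0)>0$, and~\eqref{eq:s} gives $\E_Q\varphi<t^{d/(d+1)}$. By~\eqref{eq:mink}, $\E V_Q<t^d\,\E V_B$, as required.
\end{proof}

\subsection{Convex bodies and SVMs}\label{ssec:convex}

\begin{theorem}\label{thm:convex}
Let $\mu$ be uniform on a convex body $\Omega\subset\R^n$. Then $\sigma_1(\mu)\ge\Lambda(B^{n-1})$, with equality if and only if $\Omega$ is an ellipsoid. For $n=3$, the limiting fraction of 2--2 splits satisfies
\[
0.624<1-\frac{4\pi^2}{105}\le\sigma_2(\mu)\le\frac{26}{35},
\]
and the upper bound is attained exactly by ellipsoids.
\end{theorem}

\begin{proof}
The section $\mu_H$ is uniform on $Q=\Omega\cap H$. Let $z_0,\dots,z_n$ be independent and uniform in $Q$. Then $2R_1$ counts the indices $k$ for which $z_k$ lies in the convex hull of the other points, and for such an index $J=D_k$. Since $Q$ is convex, the conditional probability that $z_0$ lies in the simplex of the other points is the volume of that simplex divided by $|Q|$. By symmetry,
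\[
\E[R_1J]=\frac{n+1}2\,(n-1)!\,\frac{\E V_Q^2}{|Q|}
\qquad\text{and}\qquad
\E J=\frac{n+1}2\,(n-1)!\;\E V_Q .
\]
So~\eqref{eq:weighted} gives $\sigma_1(\mu)=\E\,\Lambda(\Omega\cap H)$. The inequality now follows from Theorem~\ref{thm:ratio}, and equality holds for ellipsoids.

Conversely, suppose equality holds. On the hyperplanes that meet the interior of $\Omega$, the law of $H$ has a positive density by~\eqref{eq:BP}, and $\Lambda(\Omega\cap H)$ is continuous. Hence every such section is an ellipsoid. For $n\ge3$, a convex body whose hyperplane sections through an interior point are all ellipsoids is itself an ellipsoid~\cite[Section~16]{Busemann}.

For $n=3$ we have $\sigma_2=1-2\sigma_1$. Theorem~\ref{thm:classical} gives $\Lambda(B^2)=9/70$, and it gives $\Lambda(Q)\le\frac1{72}\cdot\frac{48\pi^2}{35}=\frac{2\pi^2}{105}$ for every planar convex body $Q$.
\end{proof}

\subsection{Gaussian points and SVMs}\label{ssec:gauss}

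Let $Y_k$ be the probability that exactly $k$ of $n$ independent standard normal variables exceed their mean, so that $Y_0=Y_n=0$. These are the probabilities in Youden's demon problem; see~\cite{Kuch} or~\cite[Theorem~3.6]{KP} for a closed form. The first step below is the Gale duality argument of~\cite{FNP}.

\begin{theorem}\label{thm:gauss}
If $\mu$ is a non-degenerate Gaussian measure on $\R^n$, then
\[
\sigma_i(\mu)=\frac{(n+1-i)\,Y_{i-1}+i\,Y_i}{n}\qquad\text{for }1\le i\le n .
\]
\end{theorem}

\begin{proof}
Every section of $\mu$ is Gaussian, and the ratio in~\eqref{eq:weighted} is affinely invariant. So $\sigma_i(\mu)$ is proportional to $\E[R_iJ]$ for $n+1$ independent standard Gaussian points of $\R^{n-1}$. Here and below, constants of proportionality do not depend on $i$.

The vector $\lambda$ lies in $W=\{x\in\R^{n+1}:\sum_kx_k=0\}$. It is the generalized cross product of $(1,\dots,1)$ with $n-1$ independent standard Gaussian vectors, so its law is invariant under rotations of $W$. Since $J=\frac12\|\lambda\|_1$ is homogeneous, we may replace $\lambda$ by a standard Gaussian vector in $W$, whose density we denote by $\phi$. Put $j=n+1-i$. Let $C\subset W$ be the cone on which the first $i$ coordinates are positive and the other $j$ are negative. Then
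\[
\sigma_i(\mu)\propto\binom{n+1}i\int_C\|x\|_1\,\phi(x)\,dx .
\]

On $C$ we have $\|x\|_1=\frac2{n+1}\langle y,x\rangle$, where $y=(j,\dots,j,-i,\dots,-i)\in W$. Also, $\langle y,x\rangle\phi=-\operatorname{div}(\phi y)$. By the divergence theorem, the integral is proportional to the sum over $k$ of $|y_k|$ times the integral of $\phi$ over the face $x_k=0$ of $C$. On the subspace $W\cap\{x_k=0\}$, the function $\phi$ is a constant multiple of the density of $n$ independent standard normal variables with their mean subtracted. So, up to that constant, each of the first $i$ faces has mass $Y_{i-1}/\binom n{i-1}$, and each of the other $j$ has mass $Y_i/\binom ni$. Therefore
\[
\sigma_i(\mu)\propto\binom{n+1}i\,ij\left(\frac{Y_{i-1}}{\binom n{i-1}}+\frac{Y_i}{\binom ni}\right)=(n+1)\,(jY_{i-1}+iY_i).
\]
The sum of $jY_{i-1}+iY_i$ over $i$ is $\sum_k\big((n-k)+k\big)Y_k=n$, which fixes the normalization.
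\end{proof}

For $n=3$, symmetry gives $Y_1=Y_2=\frac12$, and so $\sigma(\mu)=(\frac16,\frac23,\frac16)$. Table~\ref{table:values} collects our results in this dimension.

\begin{table}[h]
\begin{tabular}{|l||c|c|}\hline
Distribution in $\R^3$ & 2--2 split & 3--1 split\\ \hline\hline
Gaussian & $2/3$ & $1/3$\\ \hline
Uniform on an ellipsoid & $26/35$ & $9/35$\\ \hline
Uniform on a convex body & within $(0.624,\,26/35]$ & within $[9/35,\,0.376)$\\ \hline
Smooth density & any value in $(0,1)$ & any value in $(0,1)$\\ \hline
\end{tabular}
\medskip
\caption{Limiting fractions of separable labelings with each Radon configuration.}
\label{table:values}
\end{table}

\section{Conclusion}

We studied how the support vectors divide between the two classes as the labels of a fixed data set vary. Section~\ref{sec:limit} reduces this question, for large samples, to a weighted Sylvester problem on a random hyperplane section. Section~\ref{sec:clusters} shows that every positive symmetric answer occurs, and that it occurs weakly close to any given distribution. So the most likely Radon configuration cannot be predicted from the coarse shape of the data alone. Section~\ref{sec:regular} gives a sharp bound for convex bodies and an exact answer for Gaussians.

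We leave the following questions open.

\begin{question}
Corollary~\ref{cor:typical} gives sets of $m$ points in $\R^3$ with only $o(m^3)$ labelings that have a 2--2 split. How small can this number be? In particular, must every sufficiently large generic set have at least one such labeling?
\end{question}

\begin{question}
Which convex bodies maximize $\sigma_1$? The simplex is a natural candidate. Our lower bound $1-4\pi^2/105$ for $\sigma_2$ in $\R^3$ is not attained, since it combines an estimate that is sharp for triangles with one that is sharp only for ellipses.
\end{question}

\begin{question}
Is the 2--2 split more common than the 3--1 split for every log-concave density on $\R^3$, as it is for Gaussians and for convex bodies?
\end{question}

\begin{thebibliography}{99}

\bibitem{AFS} H.~Adams, E.~Farnell, and B.~Story, Support vector machines and Radon's theorem, \emph{Found. Data Sci.} 4 (2022); arXiv:2011.00617.

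\bibitem{Blaschke} W.~Blaschke, \"Uber affine Geometrie XI: L\"osung des ``Vierpunktproblems'' von Sylvester aus der Theorie der geometrischen Wahrscheinlichkeiten, \emph{Leipziger Berichte} 69 (1917).

\bibitem{Busemann} H.~Busemann, \emph{The Geometry of Geodesics}, Academic Press, 1955.

\bibitem{CCG} S.~Campi, A.~Colesanti, and P.~Gronchi, A note on Sylvester's problem for random polytopes in a convex body, \emph{Rend. Istit. Mat. Univ. Trieste} 31 (1999), 79--94.

\bibitem{Cover} T.~M.~Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, \emph{IEEE Trans. Electron. Comput.} EC-14 (1965), 326--334.

\bibitem{FNP} F.~Frick, A.~Newman, and W.~Pegden, Youden's demon is Sylvester's problem, arXiv:2407.02589.

\bibitem{Groemer} H.~Groemer, On some mean values associated with a randomly selected simplex in a convex set, \emph{Pacific J. Math.} 45 (1973), 525--533.

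\bibitem{HMX} D.~Hsu, V.~Muthukumar, and J.~Xu, On the proliferation of support vectors in high dimensions, arXiv:2009.10670.

\bibitem{KP} Z.~Kabluchko and H.~Panzo, A refinement of the Sylvester problem: probabilities of combinatorial types, arXiv:2501.16166.

\bibitem{KM} G.~Koshevoy and K.~Mosler, Lift zonoids, random convex hulls and the variability of random vectors, \emph{Bernoulli} 4 (1998), 377--399.

\bibitem{Kuch} F.~Kuchelmeister, On the probability of linear separability through intrinsic volumes, arXiv:2404.12889.

\bibitem{SW} E.~R.~Scheinerman and H.~S.~Wilf, The rectilinear crossing number of a complete graph and Sylvester's ``four point problem'' of geometric probability, \emph{Amer. Math. Monthly} 101 (1994), 939--943.

\bibitem{Schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{SchW} R.~Schneider and W.~Weil, \emph{Stochastic and Integral Geometry}, Springer, 2008.

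\bibitem{Vitale} R.~A.~Vitale, Expected absolute random determinants and zonoids, \emph{Ann. Appl. Probab.} 1 (1991), 293--300.

\end{thebibliography}

\end{document}
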